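# The Separation Condition for Weighted Atomic Norms Is of Order log log K

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting allows atomic norm methods to resolve frequencies that are arbitrarily close. We ask what separation condition takes the place of the classical one when the weight is arbitrary. The zeros of a weight define a metric on the frequency circle, in which unit separation is necessary for recovery with all amplitudes. We show that no constant separation in this metric is sufficient. The separation that guarantees recovery of $K$ frequencies is exactly of order $\log\log K$, uniformly over weights, sample sizes and numbers of channels. The lower bound holds even for uncorrelated sources. A constant does suffice under a two-sided form of the condition, which extends the theorem of Candès and Fernandez-Granda, up to the constant, to every weight.

**Keywords:** Spectral super-resolution, weighted atomic norm, separation condition, dual certificate, rational interpolation

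## 1 Introduction

In multichannel spectral super-resolution one observes the $N\times L$ matrix

$$Y=\sum_{k=1}^K a(f_k)s_k,\qquad a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T. \tag{1}$$

The unknowns are the distinct frequencies $f_k\in\mathbb T=\mathbb R/\mathbb Z$ and the nonzero row vectors $s_k$, which form a matrix $S$. The atomic norm method recovers them if the frequencies are a few multiples of $1/N$ apart [1–3], and some separation of the atoms is unavoidable [4].

Weights have been introduced to encode prior knowledge [5] and to improve resolution [6]. The G-filter atomic norm [7] is also a weighted atomic norm after a linear change of coordinates. Yang, Mo, Tang and Xu [8] proved that a weight built from Capon's spectrum recovers arbitrarily close frequencies when $S$ has full row rank. The constant weight and the Capon weight thus behave very differently, which leads to our question: *given an arbitrary weight, how well separated must the frequencies be, and in what sense?*

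There is a natural candidate for the distance. Dividing a dual polynomial by the spectral factor of the weight gives a rational function with prescribed poles. The variation of such a function is controlled by the phases of the corresponding Blaschke factors [9]. Separation in phase governs $L^2$ interpolation in de Branges spaces when the phase is doubling [10]. Similarly, separation in a Fisher metric guarantees off-the-grid recovery when the correlation kernel is regular and decays [11]. A general weight satisfies neither assumption, because its zeros may approach the unit circle at many scales at once.

In this paper we determine the required separation with no regularity assumption. It is unbounded, and it grows exactly like $\log\log K$.

The main difficulty is that kernels of very different widths cannot be added, since their tails accumulate. We damp each kernel by factors that belong to the other frequencies. The weight has only $N-1$ zeros to pay for these factors, and $\log\log K$ is the cost of sharing them out. This gives a crude partition of unity, which we then amplify to an exact certificate.

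Several ideas are borrowed. The damping is modelled on Jones's interpolation formula [12]. The stopping time is of the kind used in Carleson's corona construction and in Doob's upcrossing inequality. The last step was suggested by amplitude amplification [13].

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. The norm $\|\cdot\|$ is Euclidean, and $\operatorname{Arg}$ takes values in $(-\pi,\pi]$. We write $z=e^{i2\pi f}$, $z_k=e^{i2\pi f_k}$ and $\phi_k=s_k/\|s_k\|$. Sets of zeros are counted with multiplicity, and $K\ge2$.

Section 2 states the results. Section 3 proves the recovery guarantees, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Main Results

### 2.1 Weighted Atomic Norm and Its Metric

As in [6, 8], a *weight* is a strictly positive function $w(f)=\sqrt{a^H(f)Wa(f)}$ with $W\succcurlyeq0$. The weighted atomic norm of $Y$ is the infimum of $\sum_j w(f_j')\|s_j'\|$ over all decompositions $Y=\sum_ja(f_j')s_j'$. It is computable by semidefinite programming.

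A decomposition is *optimal* if it attains the infimum. We say that $w$ *resolves* $\{f_k\}$ if (1) is the unique optimal decomposition for every $L$ and every $S$.

By the Fejér–Riesz theorem,

$$w(f)=|E(z)|,\qquad E(z)=E(0)\prod_{\alpha\in\mathcal Z}(1-\bar\alpha z),$$

for a unique set $\mathcal Z$ of $N-1$ points in the open unit disc, some of which may be $0$. We call them the zeros of the weight. With $b_\alpha(z)=(z-\alpha)/(1-\bar\alpha z)$, define

$$d_w(f,f')=\frac1{2\pi}\sum_{\alpha\in\mathcal Z}\left|\operatorname{Arg}\frac{b_\alpha(z')}{b_\alpha(z)}\right|. \tag{2}$$

For $w\equiv1$ this is $N-1$ times the wrap-around distance. Each $b_\alpha$ is a homeomorphism of the circle. Hence cyclically ordered frequencies satisfy

$$\sum_{k=1}^K d_w(f_k,f_{k+1})\le|\mathcal Z|,\qquad f_{K+1}=f_1. \tag{3}$$

The following elementary fact explains the choice of metric.

**Proposition 1.** *If (1) is optimal, then $\pi d_w(f_j,f_k)\ge\arccos|\phi_j\phi_k^H|$ for all $j\ne k$. If (1) is optimal for every single-channel $S$, then $d_w(f_j,f_k)\ge1$ for all $j\neq k$.*

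In particular, when the method of [8] succeeds, its weight keeps the frequencies apart in $d_w$, however close they are in $\mathbb T$.

### 2.2 Sharp Separation Condition

Our main result identifies how much more than Proposition 1 is needed.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for every $K\ge2$.*

*(i) For every $N$, every weight $w$ resolves every set of $K$ frequencies satisfying*

$$\min_{j\ne k}d_w(f_j,f_k)\ge C\log\log(16K).$$

*(ii) There exist $N$, a weight $w$ and a set of at most $K$ frequencies satisfying*

$$\min_{j\ne k}d_w(f_j,f_k)\ge c\log\log(16K)$$

*that $w$ does not resolve. In fact, (1) fails to be optimal for every $S$ with orthogonal rows and for some single-channel $S$.*

To see where the factor comes from, define

$$\mu_w(f,\delta)=\sum_{\alpha\in\mathcal Z}\frac{1-|\alpha|^2}{|z-\alpha|}\cdot\frac{\delta}{|z-\alpha|+\delta}.$$

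Let $\delta=|z-z'|$. The identity $|b_\alpha(z)-b_\alpha(z')|=(1-|\alpha|^2)\delta/(|z-\alpha||z'-\alpha|)$ and the triangle inequality give

$$d_w(f,f')\asymp\max\{\mu_w(f,\delta),\ \mu_w(f',\delta)\}.$$

So a pair is far apart as soon as one of its two members accounts for the distance. If both members do, a constant suffices.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\delta_k=\min_{j\ne k}|z_j-z_k|$. If $\mu_w(f_k,\delta_k)\ge C$ for every $k$, then $w$ resolves $\{f_k\}$.*

For $w\equiv1$ we have $\mu_w(f,\delta)=(N-1)\delta/(1+\delta)$, so Theorem 2 contains the classical guarantee up to its constant. Our constants are large and have not been optimized. We therefore do not improve the numerical constant of [2]. Nor do we subsume [8], which concerns the particular $S$ from which the weight is built.

## 3 Proof of Theorem 1(i) and Theorem 2

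### 3.1 Dual Certificate

For $\mathcal G\subseteq\mathcal Z$, let $\mathcal R(\mathcal G)$ be the space of functions $p(z)/\prod_{\alpha\in\mathcal G}(1-\bar\alpha z)$ with $\deg p\le|\mathcal G|$. Put $B_{\mathcal G}=\prod_{\alpha\in\mathcal G}b_\alpha$. Let $\mathcal P(\mathcal G)$ consist of the functions $|g|^2$ on the circle with $g\in\mathcal R(\mathcal G)$.

By the Fejér–Riesz theorem, $\mathcal P(\mathcal G)$ is a convex cone, and it contains $1-q$ whenever it contains $q\le1$. Both classes increase with $\mathcal G$. A product of members over *disjoint* sets belongs to the class of the union.

**Lemma 1.** *Let $v_k=\bar\phi_k\,w(f_k)/E(z_k)$. Then (1) is optimal if and only if some $F\in\mathcal R(\mathcal Z)^L$ satisfies $F(z_k)=v_k$ for all $k$ and $\|F\|\le1$ on the circle. If moreover $K\le N$ and $\|F\|<1$ off $\{z_k\}$, then (1) is the only optimal decomposition.*

*Proof.* By norm duality and complementary slackness, optimality is equivalent to the existence of $Q(f)=a^H(f)V$ with $Q(f_k)=w(f_k)\phi_k$ and $\|Q\|\le w$; compare [8, Proposition 1]. Put $F=\bar Q/E$. Strict inequality confines every optimal decomposition to $\{f_k\}$, and the vectors $a(f_k)$ are linearly independent. ∎

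**Lemma 2.** *If $F\in\mathcal R(\mathcal Z)^L$ and $\|F\|\le1$ on the circle, then for $z,z'$ on the circle,*

$$\|F(z)-F(z')\|\le\sum_{\alpha\in\mathcal Z}|b_\alpha(z)-b_\alpha(z')|.$$

*Proof of Lemma 2 and Proposition 1.* Append one coordinate to $F$ to obtain $\tilde F$ with $\|\tilde F\|\equiv1$. It has the Potapov factorization [14]

$$\tilde F=v\prod_{\alpha\in\mathcal Z}\big(I+(b_\alpha-1)P_\alpha\big),$$

with a unit vector $v$ and orthogonal projections $P_\alpha$. To verify this, take one $b_\alpha$ as the variable, so that $\alpha=0$. Write $\tilde F=\sum_{l=0}^np_lz^l/E$, where $n=|\mathcal Z|>\deg E$. The identity $\|\tilde F\|=1$ forces $p_np_0^H=0$. If $P$ projects onto the span of $p_n$, multiplication by $I+(z^{-1}-1)P$ lowers the degree of the numerator, and induction applies.

The factors are unitary on the circle. Changing $z$ to $z'$ in one factor at a time proves Lemma 2.

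Next let $\beta_\alpha=\operatorname{Arg}(b_\alpha(z')/b_\alpha(z))$. After multiplication by $e^{-i\beta_\alpha/2}$, each such change moves a unit vector through the real angle $|\beta_\alpha|/2$. So the real angle between $\tilde F(z)$ and $e^{-i\sum\beta_\alpha/2}\tilde F(z')$ is at most $\pi d_w(f,f')$. For the certificate of Lemma 1 at $z_j$ and $z_k$, this angle is at least $\arccos|\phi_j\phi_k^H|$. For suitable single-channel phases it equals $\pi$. ∎

### 3.2 Radii and Splitting of the Zeros

Let $z_0$ be the midpoint of an arc between two neighbouring points $z_k$. The map $t=i(z_0+z)/(z_0-z)$ takes the disc to the upper half-plane, and we work there from now on. The nodes $t_k$ are real and the zeros are $\alpha=x_\alpha+iy_\alpha$. Up to unimodular constants, $b_\alpha(t)=(t-\alpha)/(t-\bar\alpha)$. Members of $\mathcal R(\mathcal G)$ have denominator $\prod_{\mathcal G}(t-\bar\alpha)$, and

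$$|b_\alpha(t)-b_\alpha(t')|=\frac{2y_\alpha|t-t'|}{|t-\alpha||t'-\alpha|}. \tag{4}$$

For $\mathcal G\subseteq\mathcal Z$, let $d_{\mathcal G}$ be the sum (2) restricted to $\mathcal G$, and put

$$m_k(r)=\sum_{\alpha\in\mathcal G}\frac{y_\alpha}{|t_k-\alpha|}\cdot\frac r{|t_k-\alpha|+r}.$$

Let $D=|t_j-t_k|$. We always have $|t_j-\alpha|\le|t_k-\alpha|+D$. If $t_k$ is the closer of the two nodes to $\alpha$, then also $|t_k-\alpha|+D\le3|t_j-\alpha|$. Comparing arcs with chords in (4) gives

$$m_k(D)/\pi\le d_{\mathcal G}(t_j,t_k)\le3m_j(D/2)+3m_k(D/2). \tag{5}$$

Set $h=\log\log(16K)$ in the case of Theorem 1(i), and $h=1$ in the case of Theorem 2.

**Lemma 3.** *Fix $A>0$ and take $\mathcal G=\mathcal Z$. If the constant in either theorem is at least $16A$, then after relabelling there are radii $r_1\le\dots\le r_{K-1}$ such that*

$$m_k(r_k)\ge Ah,\qquad |t_j-t_k|\ge2r_k\qquad(k<j\le K). \tag{6}$$

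*In the case of Theorem 2, the second inequality holds for all $j\ne k$.*

*Proof.* For Theorem 1(i), define $r_k$ by $m_k(r_k)=Ah$, with $r_k=\infty$ if there is no solution. By (5), $\min\{r_j,r_k\}\le|t_j-t_k|/2$. So at most one radius is infinite, and it remains to sort the radii.

For Theorem 2, let $s=|z_0-z_k|$ and $r_k=\delta_k/(3s^2)$. The choice of $z_0$ gives $\delta_k\le2s$. Hence for every $j\neq k$,

$$|t_j-t_k|=\frac{2|z_j-z_k|}{s|z_0-z_j|}\ge\frac{2\delta_k}{s(s+\delta_k)}\ge2r_k.$$

A zero $\alpha$ of the disc, at distance $x$ from $z_k$, contributes to $m_k(r_k)$ the amount

$$\frac{1-|\alpha|^2}{2x}\cdot\frac{\delta_k}{6x+\delta_k|z_0-\alpha|/s}\ge\frac{1-|\alpha|^2}{2x}\cdot\frac{\delta_k}{8x+\delta_k}.$$

Thus $m_k(r_k)\ge\mu_w(f_k,\delta_k)/16$. ∎

We use the two dyadic grids $\{2^p([0,1)+m+(-1)^pe/3):p,m\in\mathbb Z\}$, $e=0,1$. By the standard one-third trick, every bounded interval lies in a grid interval at most six times as long. For a grid interval $I$, put

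$$\widehat I=\{x+iy:x\in I,\ 0<y\le|I|\},\qquad\sigma(I)=\sum_{\alpha\in\mathcal G\cap\widehat I}y_\alpha,\qquad\nu(I)=\frac{\sigma(I)}{|I|}.$$

In either grid, and for $k<K$, let $I_k$ be the longest interval containing $t_k$ with $|I_k|\le r_k$. Define

$$\gamma_k=\{I:t_k\in I\subseteq I_k\},\qquad V_k=\sum_{I\in\gamma_k}\nu(I),\qquad M_k=V_k+\sum_{I\supsetneq I_k}\frac{|I_k|}{|I|}\nu(I).$$

Every $I$ with $t_k\in I$ and $\alpha\in\widehat I$ has $|I|\ge|t_k-\alpha|/\sqrt2$. In one of the grids, some such $I$ has $|I|\le12|t_k-\alpha|$. It follows that $M_k\le8m_k(r_k)$ in both grids, and that $M_k\ge c\,m_k(r_k)$ in at least one.

Assign to each $k<K$, once and for all, a grid in which the latter inequality holds for $\mathcal G=\mathcal Z$. By (6), **the paths $\gamma_k$ in the same grid are disjoint**.

Call $\mathcal G$ *rich* if $M_k\ge C_0h$ for all $k<K$. Here $C_0\ge8\pi$ is an absolute constant fixed in Section 3.3. By (5), a rich set has $d_{\mathcal G}(t_j,t_k)\ge1$ for all $j\ne k$. By (3), it has at least $K$ elements.

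**Lemma 4.** *For every $l$ there is an $A$, depending only on $l$, for which (6) implies that $\mathcal Z$ splits into $2^l$ disjoint rich sets.*

*Proof.* We use the Beck–Fiala theorem [15] in the following form. If the columns of a real matrix have $\ell_1$ norm at most $b$, then some signed sum of all the columns has $\ell_\infty$ norm at most $2b$.

Regard the quantities $\nu(I)$ and $V_k$ as rows, with one column for each zero. Omit the rows with $\nu(I)\le1$, which are balanced automatically; finitely many rows remain. A zero contributes at most $2$ to $\sum_I\nu(I)$ in each grid. Since the paths are disjoint, each column has norm at most $8$.

So the zeros split into two sets, in each of which every $\nu(I)$ and $V_k$ is within $8$ of half its former value. Each set retains at least $M_k/2-16$. Repeat this $l$ times. ∎

### 3.3 Construction of a Partition of Unity

A *partition of quality $\beta$ over $\mathcal G$* is a family $q_1,\dots,q_K\in\mathcal P(\mathcal G)$ with $\sum_kq_k\equiv1$ and $q_k(t_k)\ge\beta$ for all $k$.

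**Proposition 2.** *Every rich set carries a partition whose quality is at least a positive absolute constant.*

We need two lemmas. The first shows that damped kernels can be added.

**Lemma 5.** *Let $\mathcal K\subseteq\{1,\dots,K-1\}$. Suppose that nonnegative functions $u_k,q_k$, $k\in\mathcal K$, satisfy $q_k\le1$ and, for $t\ne t_k$,*

$$u_k(t)\le C\min\Big\{1,\frac{r_k^2}{(t-t_k)^2}\Big\}, \tag{7}$$

$$q_k(t)\le Cu_k(t)\exp\Big(-c\sum_{j\in\mathcal K:\ |t_j-t|\le|t_k-t|/4}u_j(t)\Big). \tag{8}$$

*Then $\sum_{k\in\mathcal K}q_k\le C$ on $\mathbb R$.*

*Proof.* Fix $t$ and $D>0$. By (6), at most $2^{l+1}+1$ nodes within $2D$ of $t$ have $r_j\ge2^{-l}D$. Summing over $l\ge0$ gives

$$\sum_{j<K:\ |t_j-t|\le2D}\min\{1,r_j^2/D^2\}\le C. \tag{9}$$

Let $U_p$ be the sum of $u_j(t)$ over $j\in\mathcal K$ with $0<|t_j-t|<2^{p+1}$. By (7) and (9), $U_p-U_{p-1}\le C$. Therefore

$$\sum_kq_k(t)\le1+C\sum_p(U_p-U_{p-1})e^{-cU_{p-3}}\le1+C\int_0^\infty e^{-cu}\,du.\qquad∎$$

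The second lemma is the usual estimate for a reproducing kernel.

**Lemma 6.** *Let $\zeta=x+i\ell$ with $\ell>0$, and suppose that $\sum_{\alpha\in\mathcal G'}y_\alpha\ell/|\zeta-\bar\alpha|^2\ge1/5$. Then some $\tau\in\mathcal R(\mathcal G')$ satisfies*

$$\frac{c\,\ell^2}{\ell^2+(t-x)^2}\le|\tau(t)|^2\le\frac{\ell^2}{\ell^2+(t-x)^2},\qquad t\in\mathbb R.$$

*Proof.* Let $B=B_{\mathcal G'}$. Then $|B(\zeta)|^2=\prod(1-4y_\alpha\ell/|\zeta-\bar\alpha|^2)\le e^{-4/5}$. Take $\tau(t)=\ell\,(1-\overline{B(\zeta)}B(t))/(2(t-\bar\zeta))$, whose singularity at $\bar\zeta$ cancels. ∎

*Proof of Proposition 2.* Let $\mathcal G$ be rich, and put

$$\lambda=2000,\qquad p(I)=\sum_{J\supseteq I}\frac{\nu(J)}{|J|}.$$

Call $k<K$ *strong* if $|I|p(I)\ge5\lambda$ for some $I\in\gamma_k$, and *weak* otherwise. The two types and the two grids give four classes.

For each class we construct $q_k\in\mathcal P(\mathcal G)$ that satisfy $q_k(t_k)\ge c$ and the hypotheses of Lemma 5. This suffices. After division by an absolute constant, $\sum_{k<K}q_k\le1/2$, and we set $q_K=1-\sum_{k<K}q_k$. Below, all indices belong to one class and all grid intervals to its grid.

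**Step 1: disjoint sets of zeros for weak nodes.** A weak node has $\nu<5\lambda$ on $\gamma_k$ and $V_k\ge C_0h-5\lambda$. Let $J_k$ be the shortest interval of $\gamma_k$ such that

$$\sum_{I\in\gamma_k,\ I\subseteq J_k}\nu(I)\ge6.$$

Let $\mathcal G_k$ consist of the points of $\mathcal G\cap\widehat{J_k}$ that lie in no $\widehat{J_j}$ with $J_j\subsetneq J_k$. These sets are disjoint. We claim that

$$\sum_{\alpha\in\mathcal G_k\cap\widehat I}y_\alpha\ge\sigma(I)/2\qquad(I\in\gamma_k,\ I\subseteq J_k). \tag{10}$$

In the case of Theorem 2 the intervals $I_k$ are disjoint, so nothing is removed and (10) is trivial.

In the case of Theorem 1(i), let $s$ be the least integer with $2^s\ge2\log_2(2K)$. For $J\in\gamma_k$, the intervals $I\supseteq J$ with $\sigma(I)<2\sigma(J)$ contribute at most $4\nu(J)<20\lambda$ to $V_k$. Fix $C_0$ so large that $V_k\ge6+20\lambda(s+1)$. **This is the only use of the factor $\log\log K$.** Then $\sigma$ doubles at least $s+1$ times along $\gamma_k$ above $J_k$. So some $J_k'\in\gamma_k$ satisfies

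$$2^s\sigma(J_k)\le\sigma(J_k')\le\sigma(I_k)/2.$$

Fix a grid interval $I$ and consider the indices $j$ with $I_j\subseteq I$. If $J_j'\subsetneq J_{j'}'$, disjointness of the paths gives $I_j\subseteq J_{j'}'$, and hence $\sigma(J_j')\le\sigma(J_{j'}')/2$. Thus the intervals $J_j'$ with $\sigma(J_j')>\sigma(I)/K$ overlap at most $\log_2K$ times. The others have total mass at most $\sigma(I)$. Consequently

$$\sum_{j:\ I_j\subseteq I}\sigma(J_j)\le2^{-s}(1+\log_2K)\,\sigma(I)\le\sigma(I)/2.$$

Now take $I$ as in (10). If $J_j\subsetneq J_k$ meets $I$, disjointness of the paths forces first $J_j\subseteq I$ and then $I_j\subseteq I$. This proves (10).

**Step 2: functions for weak nodes.** Divide (10) by $|I|$ and sum over $I$. This gives

$$\sum_{\alpha\in\mathcal G_k}\frac{y_\alpha}{|t_k-\alpha|}\ge\frac3{2\sqrt2}>1.$$

We have $|\operatorname{Arg}b_\alpha(t_k)|\ge|1-b_\alpha(t_k)|=2y_\alpha/|t_k-\alpha|$. So there is a subset $\mathcal G_k'\subseteq\mathcal G_k$ on which these arguments have one sign, and their sum has modulus in $[1,1+\pi]$. Put $\tau_k=(1-B_{\mathcal G_k'})/2$ and $u_k=|\tau_k|^2$. Then $u_k\le1$ and $u_k(t_k)\ge\sin^2(1/2)$.

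On $\mathcal G_k'$ we have $|t_k-\alpha|\le\sqrt2r_k$, and therefore $\sum_{\mathcal G_k'}y_\alpha\le3r_k$. For $|t-t_k|\ge2r_k$ it follows that

$$|\tau_k(t)|\le\sum_{\alpha\in\mathcal G_k'}\frac{y_\alpha}{|t-\alpha|}\le\frac{6r_k}{|t-t_k|},$$

which proves (7). Define

$$q_k=u_k\prod_{j\ne k}\Big(1-\tfrac14|\tau_j-\tau_j(t_k)|^2\Big).$$

Each factor takes values in $[0,1]$, and the sets $\mathcal G_j'$ are disjoint. Hence $q_k\in\mathcal P(\mathcal G)$, and $q_k(t_k)=u_k(t_k)$. We shall use

$$1-\tfrac14|a-b|^2\le\exp\big(-\tfrac18|a|^2+\tfrac14|b|^2\big). \tag{11}$$

Let $D=|t-t_k|$. The nodes with $|t_j-t|\le D/4$ are at least $3D/4$ from $t_k$, so their values $u_j(t_k)$ sum to at most $C$ by (7) and (9). Applying (11) to their factors gives (8).

**Step 3: disjoint sets of zeros for strong nodes.** Label the grid intervals from the top down as follows.

- All sufficiently long intervals are *low*.
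- A child of a low interval is *high* if $\nu\ge2\lambda$ on it, and low otherwise.
- A child of a high interval is high if $\nu\ge\lambda$ on it, and low otherwise.

There are finitely many high intervals. A *host* is a high interval with a low child.

Let $J$ be a low child of a host, so that $\nu(J)<\lambda$. The maximal high subintervals of $J$ have $\nu\ge2\lambda$, so their total length is at most $|J|/2$. Successive generations of such children therefore lose at least half their total length. It follows that

$$\sum_{\text{hosts }H\subseteq I}|H|\le4|I| \tag{12}$$

for every grid interval $I$. Passing to maximal grid subintervals extends (12) to every bounded interval.

Process the hosts by increasing length. For each host $H$, choose unused zeros $\mathcal G_H\subseteq\mathcal G\cap\widehat H$ with

$$|H|\le\sum_{\alpha\in\mathcal G_H}y_\alpha\le2|H|.$$

This is possible because $\sigma(H)\ge\lambda|H|$, smaller hosts have used at most $8|H|$, and each $y_\alpha\le|H|$. Let $\tau_H\in\mathcal R(\mathcal G_H)$ be given by Lemma 6, with $x$ the centre $x_H$ of $H$ and $\ell=|H|$.

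**Step 4: functions for strong nodes.** Let $k$ be strong, and take $I\in\gamma_k$ with $|I|p(I)\ge5\lambda$. Low intervals contribute less than $4\lambda$ to $|I|p(I)$. Hence $t_k$ lies in a high interval. The shortest such interval, denoted $H(k)$, is a host and satisfies $|I|p(H(k))\ge\lambda$. With $\ell_H=\lambda/p(H)$, we obtain

$$\ell_{H(k)}\le\min\{r_k,|H(k)|\}. \tag{13}$$

Put $\ell=\ell_{H(k)}$ and $\zeta=t_k+i\ell$. If $J\supseteq H(k)$ and $\alpha\in\widehat J$, then $|\zeta-\bar\alpha|^2\le5|J|^2$. Summing a geometric series in $|J|^{-2}$ gives

$$\sum_{\alpha\in\mathcal G}\frac{y_\alpha\ell}{|\zeta-\bar\alpha|^2}\ge\frac3{20}\,\ell\,p(H(k))=300.$$

Call a host $H$ *remote* from $k$ if $\operatorname{dist}(t_k,H)\ge|H|$. By (12), the remote hosts within distance $2^l\ell$ of $t_k$ have total length at most $16\cdot2^l\ell$. So the sets $\mathcal G_H$ of all remote hosts contribute at most $\sum_{l\ge0}32\cdot2^l/4^{l-1}=256$ to the last sum.

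Lemma 6 therefore applies at $\zeta$ to the remaining zeros. It gives a function $\tau_k$, and $u_k=|\tau_k|^2$ satisfies (7) by (13). Define

$$q_k=u_k\prod_{H\text{ remote from }k}\Big(1-\tfrac14|\tau_H-\tau_H(t_k)|^2\Big)\in\mathcal P(\mathcal G).$$

Then $q_k\le1$ and $q_k(t_k)\ge c$. It remains to verify (8).

By (6) and (13), the nodes with $H(j)=H$ are $2\ell_H$-separated points of $H$. So the sum of their $u_j(t)$ is always at most $C$. For $|t-x_H|\ge|H|$ it is at most $C|H|\ell_H/(t-x_H)^2$. Thus

$$\sum_{j:\ H(j)=H}u_j(t)\le C|\tau_H(t)|^2\le C. \tag{14}$$

Let $D=|t-t_k|$, and consider the hosts $H(j)$ of the nodes with $|t_j-t|\le D/4$.

- At most three of these hosts are longer than $D/4$. Indeed, the nodes lie in at most three grid intervals of the least length exceeding $D/4$, and each such host is the shortest high interval containing one of the three. By (14), their nodes contribute at most $C$ to the sum in (8).
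- The other hosts lie in $[t-D/2,t+D/2]$, so they are remote from $k$. By (12), they satisfy $\sum|\tau_H(t_k)|^2\le\sum4|H|^2/D^2\le4$.

Applying (11) to the factors of the second group, and then (14), gives (8). ∎

### 3.4 Construction and Validation of the Dual Certificate

We first raise the quality of the partition.

**Lemma 7.** *Let $\mathcal G,\mathcal G',\mathcal G''$ be disjoint. If the first two carry partitions of quality $\beta$ and the third is rich, then their union carries a partition of quality $1-(1-\beta)^2$.*

*Proof.* Fix $j<k$ and let $\beta_\alpha=\operatorname{Arg}(b_\alpha(t_j)/b_\alpha(t_k))$ for $\alpha\in\mathcal G''$. Start from the set $\mathcal S=\{\alpha:\beta_\alpha<0\}$. Delete its elements one at a time, and then add the other zeros one at a time. The sum $\sum_{\mathcal S}\beta_\alpha$ increases in steps of at most $\pi$, and by at least $2\pi$ in total. Hence $0$ lies in the convex hull of the numbers $B_{\mathcal S}(t_j)/B_{\mathcal S}(t_k)$.

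The corresponding convex combination $g$ of the functions $B_{\mathcal S}/B_{\mathcal S}(t_k)$ has $|g|\le1$, $g(t_k)=1$ and $g(t_j)=0$. Put $e_{kj}=|g|^2$, $e_{jk}=1-|g|^2$ and $e_{kk}=1/2$. If $\{q_k\}$ and $\{q_k'\}$ are the given partitions, define

$$q_k''=\sum_j(q_kq_j'+q_jq_k')\,e_{kj}.$$

These functions sum to $1$, and $q_k''(t_k)=1-(1-q_k(t_k))(1-q_k'(t_k))$. ∎

The next lemma turns approximate interpolation into exact interpolation with norm one.

**Lemma 8.** *Suppose that four disjoint sets, with union $\mathcal G$, each carry a partition of quality $0.9$. Then for any unit vectors $v_k\in\mathbb C^L$ there is $F\in\mathcal R(\mathcal G)^L$ with $F(t_k)=v_k$ and $\|F\|\le1$ on $\mathbb R$.*

*Proof.* Write the first two partitions as $\{|g_k'|^2\}$ and $\{|g_k''|^2\}$. Let $g_k=g_k'g_k''$, rotated so that $g_k(t_k)\ge0.9$. By the Cauchy–Schwarz inequality, $\sum_k|g_k|\le1$. So the matrix $[g_k(t_j)]_{j,k}$ differs from the identity by at most $0.2$ in the maximum row sum norm. Inverting it gives a linear map from vector data at the nodes to interpolants, which increases the supremum norm by a factor of at most $5/4$.

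For $\theta\in\mathbb R^K$, let $F_\theta$ be the interpolant of the data $e^{i\theta_k}v_k/\sqrt2$. Then $\|F_\theta\|\le5/(4\sqrt2)<1$. Factor

$$1-\|F_\theta\|^2=|O_\theta|^2,\qquad O_\theta(t)=\kappa\,\frac{\prod_l(t-\bar\xi_l)}{\prod_\alpha(t-\bar\alpha)},$$

where $\kappa>0$, $\operatorname{Im}\xi_l>0$, and $\alpha$ runs over the first two sets. The two products have the same number of factors, and the unordered roots $\xi_l$ depend continuously on $\theta$. Therefore

$$\psi_k(\theta)=\sum_l\operatorname{Arg}(t_k-\bar\xi_l)-\sum_\alpha\operatorname{Arg}(t_k-\bar\alpha)$$

is bounded and continuous, and $O_\theta(t_k)=e^{i\psi_k(\theta)}/\sqrt2$.

Construct $F'_{\theta'}$, $O'_{\theta'}$ and $\psi'$ in the same way from the other two sets. By Brouwer's theorem, the bounded continuous map $(\theta,\theta')\mapsto(-\psi'(\theta'),-\psi(\theta))$ has a fixed point. At that point, put

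$$F=O'_{\theta'}F_\theta+O_\theta F'_{\theta'}\in\mathcal R(\mathcal G)^L.$$

Then $F(t_k)=v_k/2+v_k/2=v_k$. By the Cauchy–Schwarz inequality,

$$\|F\|^2\le\big(\|F_\theta\|^2+|O_\theta|^2\big)\big(|O'_{\theta'}|^2+\|F'_{\theta'}\|^2\big)=1.\qquad∎$$

We can now complete the proofs. By Proposition 2 and Lemma 7, a fixed number of disjoint rich sets yields a partition of quality $0.9$. By Lemmas 3 and 4, a large enough absolute constant in the hypothesis provides four such partitions over disjoint sets, and one further rich set.

Choose $K$ zeros $\alpha_1,\dots,\alpha_K$ from this last set. For small $\varepsilon>0$, there is $g\in\mathcal R(\{\alpha_k\})$ with

$$|g(t)|^2=1-\varepsilon\prod_{k=1}^K\frac{(t-t_k)^2}{|t-\alpha_k|^2}.$$

Apply Lemma 8 to the unit vectors $v_k/g(t_k)$, with $v_k$ as in Lemma 1. The product $gF$ takes the values $v_k$ at the nodes. Its norm is less than $1$ everywhere else, including at $t=\infty$. Since $K\le|\mathcal Z|<N$, Lemma 1 proves Theorem 1(i) and Theorem 2. ∎

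## 4 Proof of Theorem 1(ii)

For $K<9^9$, take $w\equiv1$, $N=3$ and two frequencies with $d_w=1/4$, and apply Proposition 1. Otherwise let $T$ be the largest odd integer with $T^T\le K$. Then $T\ge9$ and $\log T\ge c\log\log(16K)$.

### 4.1 Construction of the Weight

We work in the half-plane. The inverse Cayley map turns any finite set of zeros there into a weight $w=|E|$.

Start from the cell $[0,1)$. In each of $T$ rounds, divide every surviving cell into $T$ equal cells and remove the middle one. Call the removed cells *holes*.

- The nodes $t_k$ are the centres of the holes. There are fewer than $T^T$ of them.
- The zeros are the points $x+i\eta T^{-T}$, where $\eta=10^{-3}$ and $x$ runs over the centres of the cells that survive all rounds.

Thus $\sum y_\alpha\le\eta$. We have $1/4\le(1-1/T)^T\le1/e$, which has two consequences. A cell of length $\ell$ that survives its round lies below zeros with $\sum y_\alpha\ge\eta\ell/4$. Also, the holes other than the first have total length at least $1/2$.

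Let $t_k$ lie in a hole of length $\ell$, and let $t_j$ lie in another hole that is at least as long. Then $t_j$ is outside the parent cell of the first hole, so $D=|t_j-t_k|\ge T\ell/2$. For $1\le l\le(T-1)/2$, the zeros above the $l$th cell to the right of that hole satisfy $|t_k-\alpha|\le2l\ell\le2D$. By (5),

$$\pi d_w(f_j,f_k)\ge m_k(D)\ge\frac\eta{24}\sum_{l=1}^{(T-1)/2}\frac1l\ge c\log T.$$

This is the required separation.

### 4.2 Nonexistence of a Dual Certificate

Let $F\in\mathcal R(\mathcal Z)^L$ satisfy $\|F\|\le1$ on $\mathbb R$. Put $G=F-F(\infty)$ and $B=B_{\mathcal Z}$.

First, $G$ is small on average. The function $\|G\|^2\bar B$ on $\mathbb R$ extends to a rational function that is $O(t^{-2})$ and has poles only in the upper half-plane. Its integral is therefore zero. We also have $\operatorname{Re}(1-\bar B)=|1-B|^2/2$, and residues give $\int|1-B|^2dt=4\pi\sum y_\alpha$. Since $\|G\|\le2$,

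$$\int\|G\|^2dt=\frac12\int\|G\|^2|1-B|^2dt\le8\pi\eta<0.03. \tag{15}$$

Second, $G$ is almost constant on the middle half of each hole. If the hole of $t_k$ has length $\ell$ and $|t-t_k|\le\ell/4$, then Lemma 2 and (4) give

$$\|G(t)-G(t_k)\|\le\ell\sum_\alpha\frac{y_\alpha}{|t_k-\alpha|^2}\le\ell\eta\int_{|x|\ge\ell/2}\frac{dx}{x^2}=4\eta. \tag{16}$$

The second inequality uses the convexity of $x^{-2}$ on each final cell.

Now suppose that $F$ is the certificate of Lemma 1. If $S$ has orthogonal rows, the vectors $F(t_k)$ are orthonormal, so $\|G(t_k)\|\ge1/\sqrt2$ for all but at most one $k$. For a single channel, choose the phases so that $v_k=1$ when $t_k\le1/2$ and $v_k=-1$ otherwise. Then $|G(t_k)|\ge1$ at all nodes on one side of $1/2$.

In both cases $\|G(t_k)\|\ge0.7$ for a family of holes of total length at least $1/4$. By (16),

$$\int\|G\|^2dt\ge\frac{0.69^2}{8}>0.05,$$

which contradicts (15). So no certificate exists, and (1) is not optimal. ∎

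## 5 Conclusion

Measured in the metric of the weight, the separation that guarantees recovery of $K$ frequencies by a weighted atomic norm is of order $\log\log K$. The factor arises when frequencies at nested scales depend on the same zeros of the weight. It disappears when each frequency accounts for its own distance to its neighbours. Realistic numerical constants, and a condition that is sharp for each individual weight and frequency set, remain open.
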